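# Topological errors of quasi-realizations and the expected distance in measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-realizations of a Gaussian excursion set are obtained by simulating the field at a few points and kriging. The points are chosen to make the expected distance in measure small. We ask what this volume criterion says about topology. For nondegenerate $C^2$ fields on a cube, possibly conditioned on exact observations, the probability that a quasi-realization has the wrong topology is, to first order, itself an expected distance in measure. The measure is explicit and does not depend on the simulation points. This holds in every dimension $d$, uniformly over designs, and no other use of the simulated values does better to first order. The mean squared error of the distance function obeys a formula of the same kind, while the errors on contour length and on the distance average variability are at most linear in the criterion. For fields of smoothness $\nu\in(1,2)$, the topological error is bounded by the power $d+1-2d/\nu$ of the criterion. This exponent is sharp for Matérn fields when it is positive, and topological consistency fails when it is negative.

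**Keywords:** Set estimation, Gaussian processes, conditional simulations, Kac–Rice formula, distance transform

## 1 Introduction

In reliability engineering and in the natural sciences one often needs the set of inputs at which an expensive function exceeds a threshold $t$. Its volume is rarely the only feature of interest. A user may want to know whether the safe region is connected, whether it surrounds a dangerous pocket, or how far a given input lies from danger. When the function is modelled by a Gaussian random field $Z$, these are questions about the random set $\Gamma=\{Z\ge t\}$, and they are usually answered by conditional simulation.

Simulation on a fine grid is costly. Azzimonti, Bect, Chevalier and Ginsbourger [4] proposed to simulate $Z$ only at a small design $E_m$ and to use the excursion set $\widetilde\Gamma$ of the kriging interpolant, which they call a *quasi-realization*. They select $E_m$ by minimizing the expected distance in measure $\mathbb E\mu(\Gamma\Delta\widetilde\Gamma)$, and they characterize when it tends to zero. They then estimate distance transforms and contour lengths with good numerical results, but warn that their criterion need not protect such features. For deterministic sets it gives no protection: an arbitrarily small island changes the topology and can have a macroscopic effect on the distance function.

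Here we ask how likely a quasi-realization is to have the wrong topology. Our main result is that, for smooth fields, this probability is asymptotically the criterion of [4], provided that $\mu$ is suitably chosen. The designs need not be nested, regular or quasi-uniform. We also find what replaces this relation for rougher fields, and deduce optimal rates of topological recovery for Matérn fields.

The closest earlier results concern approximations built from the signs of the field. Mischaikow and Wanner [10] bound the probability of a wrong homology in dimensions one and two. On an interval they obtain a bound of order $m^{-2}$ and a sampling density that minimizes it [11]. Beliaev and Muirhead [8] treat planar stationary fields on lattices of mesh $h$, with errors of order $h^{2-\epsilon}$ per unit area. These are upper bounds in dimension at most two. Stability arguments such as those of [12] work in any dimension, but they use a supremum norm of the perturbation. Vazquez and Piera-Martinez [14] relate the error on the volume to the kriging variance. For contour length, Beliaev and Hegde [7] compare coupled stationary fields through a fractional power of the $C^2$ size of their difference.

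Two ideas are borrowed from this literature. The description of topological events through critical points at the threshold, counted by the Kac–Rice formula, is developed by Beliaev, Muirhead and Rivera [9]. The variation of level set volume through mean curvature is used in [7] and by Peccati and Stecconi [13]. What we add is the identification with the distance in measure, its uniformity over designs, and the matching lower bounds.

Section 2 fixes the framework and Section 3 states the main results. Section 4 discusses their use in choosing simulation points. Section 5 applies them to the distance average variability and Section 6 to Matérn fields. The longer proofs are in Appendices A and B.

## 2 Preliminaries

Let $D=[0,1]^d$ and $\Gamma(f)=\{x\in D:f(x)\ge t\}$. The cube is the disjoint union of its $3^d$ relatively open *faces*, which include its interior and its vertices. For a face $F$ we write $k$ for its dimension, $T_F$ for its direction space, and $\nabla_F,\nabla_F^2$ for the gradient and Hessian along $F$. The *inward derivatives* are the $d-k$ derivatives in the coordinate directions normal to $F$ that point into $D$. Let $\lambda$ be the sum of the Lebesgue measures of all faces, with unit masses at the vertices.

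We put $\|f\|=\sup_D\max(|f|,|\nabla f|,|\nabla^2f|_{\rm op})$. Constants $c,C>0$ may depend on $t$ and on the law of $Z$, but never on the design.

### 2.1 Quasi-realizations

Throughout, $\mathbb P$ is the posterior law and $\Gamma=\Gamma(Z)$. Our smoothness assumption is the following.

**(H)** The Gaussian field $Z$ has paths in $C^2(D)$. On a finite, possibly empty, set $X_n\subset(0,1)^d$ it takes deterministic values different from $t$. For any two distinct points of $D$, the partial derivatives of $Z$ of orders 0, 1 and 2 at these points form a nondegenerate Gaussian vector, once values of $Z$ on $X_n$ are omitted.

This covers stationary $C^2$ priors with a positive spectral density, conditioned on exact or noisy observations. Examples are the Gaussian kernel and the isotropic or tensor product Matérn kernels with $\nu>2$. Noisy observations do not belong to $X_n$.

A *design* is a finite set $E_m\subset D$, which may depend on the observations. Put
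$$\widetilde Z=\mathbb E[Z\mid Z(E_m)],\qquad e=Z-\widetilde Z,\qquad \widetilde\Gamma=\Gamma(\widetilde Z).$$
The expected distance in measure between two random sets is
$$d_\mu(\Gamma_0,\Gamma_1)=\mathbb E\mu(\Gamma_0\Delta\Gamma_1)=\int\rho\,d\mu,\qquad \rho(x)=\mathbb P(x\in\Gamma_0\Delta\Gamma_1).$$
A sequence of designs is *consistent* if $d_{\rm Leb}(\Gamma,\widetilde\Gamma)\to0$.

We write $\delta(A,B)$ and $\delta_1(A,B)$ for the $L^2(D)$ and $L^1(D)$ distances between $\operatorname{dist}(\cdot,A)$ and $\operatorname{dist}(\cdot,B)$, with $\operatorname{dist}(\cdot,\emptyset)=\sqrt d$. The contour length, or area, is $L(f)=\mathcal H^{d-1}(\{f=t\})$.

### 2.2 Topological type

**Definition 1 (Type).** Two subsets of $D$ have the same *type*, written $A\cong B$, if a homeomorphism of $D$ maps $A$ onto $B$ and each face onto itself.

**Definition 2 (Transition).** A point $x\in F$ is *singular* for $f\in C^1(D)$ if $f(x)=t$ and $\nabla_Ff(x)=0$. A *transition* of a path $(f_\tau)$ is a pair $(x,\tau)$ such that $x$ is singular for $f_\tau$.

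We use three classical facts.

**(F1)** Functions without singular points form an open subset of $C^1(D)$, on which the type of $\Gamma(f)$ is locally constant. Hence the type does not change along a segment without transitions.

Indeed, a partition of unity gives a smooth vector field, tangent to all faces, along which $f$ increases near $\{f=t\}$. Sliding along its flow lines carries $\{f=t\}$ to the level set of any nearby function. The types of such functions are countable in number and have finitely many components. A *rule* is a measurable map from $Z(E_m)$ to this set of types. For fields that may have singular points, we read $\mathbb P(\Gamma\not\cong\widetilde\Gamma)$ as an outer probability.

**(F2)** Let $g\in C^2(D)$ have a single singular point $x\in F$, with $\nabla_F^2g(x)$ invertible and nonzero inward derivatives. For small $b>0$, the Euler characteristics of $\Gamma(g+b)$ and $\Gamma(g-b)$ differ by one if all inward derivatives are negative, and agree otherwise [1, Chapter 9].

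Applied to the cube $\bar F$, this gives $\Gamma(g+b)\not\cong\Gamma(g-b)$ in both cases.

**(F3)** Let $X$ be a Gaussian field with $C^1$ paths from an open set $O\subset\mathbb R^l$ to $\mathbb R^{l'}$, nondegenerate at each point. If $l'>l$, it almost surely misses any given value [3, Proposition 6.11]. If $l'=l$, then
$$\mathbb E\sum_{z:X(z)=u}G(z)=\int_O\mathbb E\big[|\det X'(z)|\,G(z)\mid X(z)=u\big]\,p_{X(z)}(u)\,dz.$$

Here $G(z)\ge0$ is a Borel function of $z$ and of a continuous field jointly Gaussian with $X$, and conditional laws are defined by regression. See [2, Proposition 2.1 and Theorem 2.2], and [3, Theorem 6.4] for bounded continuous weights. Borel weights follow because both sides define measures.

## 3 Main results

### 3.1 Two weights

For $x\in F\setminus X_n$, let $q(x)$ be the conditional density of $\nabla_FZ(x)$ at $0$ given $Z(x)=t$. Let $\mathbb E_x$ denote expectation given $Z(x)=t$ and $\nabla_FZ(x)=0$. Define
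$$w(x)=q(x)\,\mathbb E_x|\det\nabla_F^2Z(x)|,\tag{1}$$
$$v(x)=q(x)\,\mathbb E_x\big[|\det\nabla_F^2Z(x)|\;\delta^2(\{Z\ge t\},\{Z>t\})\big].\tag{2}$$
At a vertex, $q$ and the determinant equal one. On $X_n$ we set $w=v=0$.

The two sets in (2) have the same closure unless $x$ is a local maximum, in which case the first has the extra isolated point $x$. Thus $v$ weighs the birth of an island at $x$ by its effect on the distance function. Neither weight involves the design.

### 3.2 Smooth fields

We treat three fields at once: the interpolant $\widetilde Z$, the reflected field $\widetilde Z-e$, and the resampled field $\widetilde Z+e'$, where $e'$ is a copy of $e$ independent of $Z$.

**Proposition 3 (Topology and geometry from the distance in measure).** *Assume (H). The weights $w$ and $v$ are bounded, and bounded away from zero outside any neighbourhood of $X_n$. Let $Y_0$ be one of the three fields above, let $\Gamma_0=\Gamma(Y_0)$, and write $d_\mu=d_\mu(\Gamma,\Gamma_0)$. Along every consistent sequence of designs the following hold.*

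*a) The probability of a wrong type is*
$$\mathbb P(\Gamma\not\cong\Gamma_0)=d_{w\lambda}+o(d_\lambda).$$

*b) The mean squared error of the distance function is*
$$\mathbb E\,\delta^2(\Gamma,\Gamma_0)=d_{v\lambda}+o(d_\lambda),$$
*and the event $\{\Gamma\cong\Gamma_0\}$ contributes only $o(d_\lambda)$ to it.*

*c) Eventually $\mathbb E\,\delta_1(\Gamma,\Gamma_0)\le Cd_\lambda$ and, if $d\ge2$, $\mathbb E|L(Z)-L(Y_0)|\le Cd_\lambda$.*

The proof is in Appendix A. Since the sequence is arbitrary, the remainders are uniform over designs. In particular
$$\mathbb P(\Gamma\not\cong\widetilde\Gamma)+\mathbb E\,\delta_1(\Gamma,\widetilde\Gamma)\le C\,d_\lambda(\Gamma,\widetilde\Gamma)\quad\text{for every design},\tag{3}$$
because (3) is trivial when $d_\lambda$ is bounded below. If $X_n=\emptyset$, parts a) and b) are asymptotic equivalences. The same is true whenever a fixed fraction of the mass of $\rho\lambda$ stays at a fixed distance from $X_n$.

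**Corollary 4 (Optimality of kriging).** *Under (H), along a consistent sequence of designs, every rule misidentifies the type of $\Gamma$ with probability at least $d_{w\lambda}(\Gamma,\widetilde\Gamma)-o(d_\lambda(\Gamma,\widetilde\Gamma))$.*

*Proof.* Let $\Gamma^-=\Gamma(\widetilde Z-e)$. The pairs $(Z(E_m),e)$ and $(Z(E_m),-e)$ have the same law, so a rule has the same error probability for $\Gamma$ and for $\Gamma^-$. This probability is therefore at least $\frac12\mathbb P(\Gamma\not\cong\Gamma^-)$. By symmetry of $e(x)$, we have $d_\mu(\Gamma,\Gamma^-)=2d_\mu(\Gamma,\widetilde\Gamma)$ for every $\mu$. Apply Proposition 3a). ∎

**Remark 1.** The result does not depend on our strict notion of type. The probability of a wrong Euler characteristic obeys a), with the indicator that all inward derivatives are negative inserted in (1). This is also proved in Appendix A.

**Remark 2.** Part a) is false for general pairs of close Gaussian fields. Composing $Z$ with a face-preserving diffeomorphism changes $\Gamma$ in measure and never changes its type. The proof uses the orthogonality of the kriging residual.

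### 3.3 Rough fields

**Proposition 5 (Below two derivatives).** *Let $Z$ be a Gaussian field with $C^1$ paths such that $(Z(x),\nabla Z(x))$ is nondegenerate for every $x\in D$. Suppose that*
$$\mathbb E|\nabla Z(x)-\nabla Z(y)|^2\le C|x-y|^{2\nu-2},\qquad \frac{2d}{d+1}<\nu\le2.$$
*Then, for every design,*
$$\mathbb P(\Gamma\not\cong\widetilde\Gamma)\le C\,d_\lambda(\Gamma,\widetilde\Gamma)^{\theta},\qquad\theta=d+1-\frac{2d}{\nu}.$$

The proof is in Appendix B. Section 6 shows that $\theta$ is sharp for $\nu<2$.

## 4 Practicalities

Algorithm A of [4] greedily minimizes $d_\mu$ for a given measure $\mu$. By Proposition 3 it can target topology if one takes $\mu=w\lambda$. The weight is computed once, before any point is chosen. It requires a Gaussian density and the mean absolute determinant of a Gaussian matrix of size at most $d$.

The quadrature should include the lower dimensional faces, since they enter the leading term. Also, $w$ vanishes rapidly near exact observations, so it is safer to use $\mu=(w+b)\lambda$ with a small $b>0$. For this measure, $\mathbb P(\Gamma\not\cong\widetilde\Gamma)\le d_\mu(\Gamma,\widetilde\Gamma)$ eventually holds along any consistent sequence.

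For a stationary field, $w$ is constant on each face. For example, take $d=1$, $t=0$ and a centred field of unit variance with spectral moments $\omega_2,\omega_4$. If $s$ is the kriging standard deviation, then $\rho=\pi^{-1}\arcsin s$, and Proposition 3a) becomes
$$\mathbb P(\Gamma\not\cong\widetilde\Gamma)\sim\frac1{\pi^2}\sqrt{\frac{\omega_4-\omega_2^2}{\omega_2}}\int_0^1s(x)\,dx+\frac{s(0)+s(1)}\pi.$$

## 5 Application: the distance average variability

Building on the distance average of [5], the authors of [4] quantify uncertainty by
$$\mathrm{DAV}(\Gamma)=\int_D\operatorname{Var}\operatorname{dist}(y,\Gamma)\,dy.$$
The next result bounds the error made when it is computed from quasi-realizations. It also describes the variability that would remain if the function were actually evaluated at $E_m$.

**Corollary 6.** *Assume (H), and let $p_m(x)=\mathbb P(x\in\Gamma\mid Z(E_m))$.*

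*a) For every design, $|\mathrm{DAV}(\widetilde\Gamma)-\mathrm{DAV}(\Gamma)|\le Cd_\lambda(\Gamma,\widetilde\Gamma)$.*

*b) Along a consistent sequence of designs,*
$$\mathbb E\,\mathrm{DAV}(\Gamma\mid Z(E_m))=\mathbb E\int p_m(1-p_m)\,v\,d\lambda+o\big(d_\lambda(\Gamma,\widetilde\Gamma)\big).$$

*Proof.* a) For variables with values in $[0,\sqrt d]$, we have $|\operatorname{Var}X-\operatorname{Var}X'|\le4\sqrt d\,\mathbb E|X-X'|$. Integrate and use (3).

b) The set $\Gamma'=\Gamma(\widetilde Z+e')$ is a conditionally independent copy of $\Gamma$, so the left side equals $\frac12\mathbb E\delta^2(\Gamma,\Gamma')$. Moreover $\mathbb P(x\in\Gamma\Delta\Gamma')=2\mathbb E[p_m(1-p_m)]$. This lies between one and two times $\mathbb E\min(p_m,1-p_m)=\mathbb P(x\in\Gamma\Delta\widetilde\Gamma)$. Apply Proposition 3b). ∎

The expected DAV is thus asymptotically a weighted form of the integrated Bernoulli variance criterion of [6]. Although it is a variance, it is of the order of the kriging *standard deviation*. Its leading term comes entirely from rare uncertain islands, and the displacement of known boundaries is negligible in comparison.

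## 6 Test case: Matérn fields

Let $Z$ have constant mean and an isotropic Matérn covariance of smoothness $\nu>1$, with no observations. Let $R_m$ be the infimum, over all designs of at most $m$ points and all rules, of the probability of misidentifying the type of $\Gamma$.

**Proposition 7 (Optimal rates).** *The smallest value of $d_\lambda(\Gamma,\widetilde\Gamma)$ over such designs is of order $m^{-\nu/d}$, whereas*
$$R_m\asymp\begin{cases}m^{-\nu/d},&\nu>2,\\[2pt] m^{-((d+1)\nu-2d)/d},&\frac{2d}{d+1}<\nu<2.\end{cases}$$
*Quasi-realizations on regular grids attain these orders. If $\nu=\frac{2d}{d+1}$, then $R_m\ge c/\log(2m)$. If $\nu<\frac{2d}{d+1}$, then $R_m\ge c$. For $\nu<2$ the lower bounds already hold for the number of connected components.*

The proof is in Appendix B. For $\nu=5/2$, topology and volume are recovered at the same rate in every dimension. For $\nu=3/2$ in the plane, the distance in measure decays like $m^{-3/4}$ and the topological error only like $m^{-1/4}$. For $\nu=3/2$ and $d\ge4$, the topological error does not tend to zero.

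## 7 Conclusions

For smooth Gaussian fields the expected distance in measure controls much more than volume. With suitable weights it gives the leading terms of the topological error and of the mean squared error of the distance function. Below two derivatives the control of topology degrades by an explicit power, and it disappears at $\nu=2d/(d+1)$.

We have not determined the exact Matérn rates at $\nu=2$ and $\nu=2d/(d+1)$. Proposition 5 does not cover exact observations, and we do not claim that the bound on contour length is sharp. Designs that adapt to the simulated values are also outside our results.

## Appendix A: Proof of Proposition 3

Put $Y_1=Z$, $\varepsilon=Y_1-Y_0$, $Y_\tau=Y_0+\tau\varepsilon$ and $\Gamma_1=\Gamma$. Let $N$ be the number of transitions with $\tau\in[0,1]$. Set
$$\sigma(x)^2=\mathbb E\varepsilon(x)^2,\qquad\eta^2=\mathbb E\|e\|^2.$$
If $\eta=0$ the two fields coincide, so we assume $\eta>0$. We shall count transitions, show that a typical one is the only transition of its path, and then treat paths with $N=0$.

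### A.1 Gaussian estimates

**Lemma 8.** *Along a consistent sequence of designs, $\eta\to0$.*

*Proof.* Let $s^2=\operatorname{Var}e$, and let $\Phi$ be the standard normal distribution function. Where $s(x)>0$, Jensen's inequality gives
$$\mathbb P(x\in\Gamma\Delta\widetilde\Gamma)=\mathbb E\,\Phi\big(-|\widetilde Z(x)-t|/s(x)\big)\ge\Phi(-C/s(x)).\tag{4}$$
So $s\to0$ in measure, and then uniformly because the functions $s$ are equi-Lipschitz. The projections $\mathbb E[\,\cdot\mid Z(E_m)]$ therefore converge strongly to the identity on the Gaussian space of $Z$.

Expand $Z-\mathbb EZ=\sum_l\zeta_lh_l$ along an orthonormal basis $(\zeta_l)$ of that space. The series converges in $L^2(\mathbb P;C^2(D))$. The residual of each partial sum tends to zero. The residual of the tail has at most twice the norm of the tail, since conditional expectation is a contraction. ∎

From now on $\eta$ is small. In all three cases $Y_\tau=Z$ on $X_n$ and $\mathbb E\|Y_\tau-Z\|^2\le4\eta^2$. Also, $\varepsilon$ is centred and independent of $\widetilde Z$. So when $\sigma(x)>0$, the standard normal variable $\xi=\varepsilon(x)/\sigma(x)$ satisfies
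$$\|\operatorname{Cov}(\xi,Y_\tau(\cdot))\|=\|\mathbb E[\xi(Y_\tau-\widetilde Z)]\|\le\eta.\tag{5}$$

If $(X,V)$ is jointly Gaussian and $V$ is a nondegenerate vector, the law of $X$ given $V=u$ is that of
$$X+\operatorname{Cov}(X,V)\operatorname{Var}(V)^{-1}(u-V).\tag{6}$$
Call $V$ *well conditioned* if its mean is bounded by $C$ and its covariance eigenvalues lie in $[c,C]$. In that case, for $X$ with values in a Euclidean space or in $C^2(D)$,
$$\mathbb E[\|X\|^p\mid V=u]^{1/p}\le C_p(1+|u|)(\mathbb E\|X\|^2)^{1/2}.\tag{7}$$

For $x\in F\setminus X_n$ and $\tau\in[0,1]$ we use the following notation.

- $\mathbb P^0$ is the law given $Y_\tau(x)=t$, and $\mathbb P^1$ is the law given also $\nabla_FY_\tau(x)=0$.
- $p_\tau(x)$ is the density of $Y_\tau(x)$ at $t$, and $q_\tau(x)$ is the $\mathbb P^0$-density of $\nabla_FY_\tau(x)$ at $0$.
- $a_\tau(x)=\mathbb E^0|\varepsilon(x)|$ and $r=\min(1,\operatorname{dist}(x,X_n))$.

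**Lemma 9.** *The vector $(Y_\tau(x),\nabla Y_\tau(x))$ is nondegenerate. The following bounds are uniform in $x$ and $\tau$, and locally uniform in $t$.*

*(i) We have $a_\tau(x)\ge c\sigma(x)$, $\;w(x)+v(x)\le C\exp(-c/r^4)$, and*
$$q_\tau(x)\,\mathbb E^1|\varepsilon(x)\det\nabla_F^2Y_\tau(x)|\le C\sigma(x)\exp(-c/r^4).$$

*(ii) Under $\mathbb P^0$, the variables $r\|Y_\tau\|$ and $r\|\varepsilon\|/\eta$ have bounded moments of all orders. The density of $r\nabla_FY_\tau(x)$ is at most $C$ on the ball $B(0,c)$.*

*(iii) Outside a fixed neighbourhood of $X_n$, we have $p_\tau\asymp1$ and $a_\tau\asymp\sigma$, and $\nabla Y_\tau(x)$ has a bounded $\mathbb P^0$-density.*

*Proof.* Fix a small $r_0$, less than half the distance from $X_n$ to $\partial D$. For $r\ge r_0$, the vector $V=(Y_\tau(x),\nabla Y_\tau(x))$ is well conditioned by (H) and compactness.

For $x=x_i+ru$ with $x_i\in X_n$, $|u|=1$ and $r<r_0$, take instead $V=(V_1,V_2,V_3)$, where
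$$V_1=\frac{Y_\tau(x)-Z(x_i)}r=\int_0^1\partial_uY_\tau(x_i+sru)\,ds,$$
$$V_2=\frac{\partial_uY_\tau(x)-V_1}r=\int_0^1s\,\partial_u^2Y_\tau(x_i+sru)\,ds,$$
and $V_3$ is the projection of $\nabla Y_\tau(x)$ on $u^\perp$. For small $r_0$ and $\eta$, this vector is uniformly close in $L^2$ to $(\partial_uZ,\frac12\partial_u^2Z,\nabla_{u^\perp}Z)(x_i)$. So it is well conditioned too.

In both cases $\mathbb P^0$ conditions on the first coordinate of $V$. By (5), the conditional variance of $\xi$ is at least $1-C\eta^2$, which gives $a_\tau\ge c\sigma$. Whenever $r$ is bounded below, $(Y_\tau(x),\nabla Y_\tau(x))$ is well conditioned, and the other claims, including (iii), follow from (7).

It remains to treat $r<r_0$. Put $b=t-Z(x_i)\ne0$. The law $\mathbb P^0$ fixes $V_1=b/r$, so (7) gives the moment bounds in (ii). Under $\mathbb P^0$,
$$r\nabla Y_\tau(x)=(b+r^2V_2)u+rV_3,$$
and $(V_2,V_3)$ has mean $O(1/r)$. On $B(0,|b|/2)$ the density of $r\nabla Y_\tau(x)$ is therefore at most $Cr^{-d-1}\exp(-c/r^4)$. This completes (ii) and gives $q_\tau(x)\le Cr^{-1}\exp(-c/r^4)$.

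The law $\mathbb P^1$ fixes $V=(b/r,-b/r^2,0)$, so by (7) the expectation in (i) is at most $C\sigma(x)r^{-2d-2}$. Powers of $r$ are absorbed by decreasing $c$. The same computation for $Z$ bounds $w$, and $v\le d\cdot w$. ∎

### A.2 Counting transitions

A point $x$ of $\Gamma_0\Delta\Gamma_1$ has a unique time $\tau(x)\in[0,1]$ with $Y_{\tau(x)}(x)=t$. Applying (F3) in the variable $\tau$ gives
$$\mathbb E\big[\mathbf 1_{x\in\Gamma_0\Delta\Gamma_1}G(\tau(x))\big]=\int_0^1p_\tau(x)\,\mathbb E^0[|\varepsilon(x)|G(\tau)]\,d\tau.\tag{8}$$
Hence the measure $\Pi(dx,d\tau)=p_\tau(x)a_\tau(x)\,\lambda(dx)\,d\tau$ has marginal $\rho\lambda$ and total mass $d_\lambda$.

Next apply (F3) on each face to $(x,\tau)\mapsto(Y_\tau(x),\nabla_FY_\tau(x))$. Almost surely no transition has $\tau\in\{0,1\}$. At a transition the absolute Jacobian is $|\varepsilon(x)\det\nabla_F^2Y_\tau(x)|$. For a functional $0\le G\le d$ of $(Y_0,Y_1)$ we obtain
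$$\mathbb E[NG]=\int W_G\,d\Pi,\qquad W_G(x,\tau)=\frac{q_\tau(x)}{a_\tau(x)}\,\mathbb E^1\big[|\varepsilon(x)\det\nabla_F^2Y_\tau(x)|\,G\big].\tag{9}$$
Points with $\sigma(x)=0$ contribute nothing. By Lemma 9,
$$W_G\le C\exp(-c/r^4),\qquad\text{and so}\qquad\mathbb EN\le Cd_\lambda.\tag{10}$$

Fix an open neighbourhood $U$ of $X_n$ whose closure lies in $(0,1)^d$. Put $\beta=\sqrt\eta$ and $\sigma_F(x)^2=\mathbb E|\nabla_F\varepsilon(x)|^2$. Call $x\in F\setminus U$ *good* if
$$\sigma_F(x)^2\le\beta\sigma(x)\qquad\text{and}\qquad0<\sigma(x)\le\beta\operatorname{dist}(x,\partial F)^2.$$
The next lemma is what allows arbitrary designs.

**Lemma 10.** *The points of $D\setminus U$ that are not good carry $\Pi$-mass $o(d_\lambda)$.*

*Proof.* By Lemma 9(iii) it suffices to bound the integral of $\sigma$ over these points. Vertices with $\sigma>0$ are good because $\sigma\le2\eta$, so let $k\ge1$.

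Choose a smooth $\psi\ge0$ that equals one off $U$ and vanishes near $X_n$. Since $\lambda$ includes the facets of $F$, integration by parts gives
$$\int_F\psi|\nabla_F\varepsilon|^2d\lambda\le C\|\varepsilon\|\int_{\operatorname{supp}\psi}|\varepsilon|\,d\lambda.$$
Take expectations, then use the Cauchy–Schwarz inequality and Lemma 9(iii):
$$\int_{F\setminus U}\sigma_F^2\,d\lambda\le C\eta\,d_\lambda.\tag{11}$$
The points with $\sigma_F^2>\beta\sigma$ thus contribute at most $C\sqrt\eta\,d_\lambda$.

Now suppose $\sigma(x)>\beta h^2$, where $h$ is the distance from $x$ to its projection $x'$ on a facet $F'$ of $F$. Then $h\le h_0:=2\eta^{1/4}$, and this layer avoids $U$ for small $\eta$. The points with $\sigma(x)\le2\sigma(x')$ contribute at most $2h_0\int_{F'}\sigma\,d\lambda=o(d_\lambda)$. For the others,
$$\sigma(x)\le\frac{\sigma(x)^2}{\beta h^2}\le\frac{4\,\mathbb E(\varepsilon(x)-\varepsilon(x'))^2}{\beta h^2}.$$
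Apply Hardy's inequality $\int_0^{h_0}h^{-2}(g(h)-g(0))^2dh\le4\int_0^{h_0}g'(h)^2dh$ on each normal segment. By (11) the contribution is at most $C\sqrt\eta\,d_\lambda$. ∎

### A.3 A deterministic lemma

Let $x_j\in F$ converge to $x_*\in\bar F$. For each face $F'\subset\partial F$, suppose that the unit vector pointing to $x_j$ from its projection on $F'$ converges to some $u_{F'}$. This can always be arranged along a subsequence.

Let $f\in C^2(D)$ satisfy $f(x_*)=t$ and $\nabla_Ff(x_*)=0$, and put $H=\nabla_F^2f(x_*)$. Call $f$ *generic* if:

1. $x_*$ is its only singular point;
2. its inward derivatives at $x_*$, taken relative to $F$, are nonzero;
3. the form $H$ is nondegenerate on $T_F$, on each $T_{F'}$ and on each $T_{F'}+\mathbb Ru_{F'}$.

Say that $f$ has a *peak* if $H$ is negative definite and all these inward derivatives are negative. Put
$$\ell(f)=\mathbf 1_{\rm peak}\;\delta^2(\{f\ge t\},\{f>t\}).$$

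**Lemma 11.** *Let $f$ be generic. Let $g_j\to f$ and $\varepsilon_j\to0$ in $C^2(D)$, with $x_j$ singular for $g_j$. Assume that*
$$\varepsilon_j(x_j)\ne0,\qquad|\nabla_F\varepsilon_j(x_j)|^2=o(|\varepsilon_j(x_j)|),\qquad\varepsilon_j(x_j)=o(\operatorname{dist}(x_j,\partial F)^2).$$
*For any $\tau_j\in(0,1)$, put $A_j=\Gamma(g_j-\tau_j\varepsilon_j)$ and $B_j=\Gamma(g_j+(1-\tau_j)\varepsilon_j)$. For large $j$, the pair $(x_j,0)$ is the only transition of $(g_j+s\varepsilon_j)_{|s|\le1}$, and $A_j\not\cong B_j$. Moreover $\delta^2(A_j,B_j)\to\ell(f)$.*

*Proof. Uniqueness.* Suppose that along a subsequence there is another transition $(x_j',s_j)$, with $x_j'$ in a fixed face $F'$. Every limit point of $(x_j')$ is singular for $f$, so $x_j'\to x_*$ and $\nabla_{F'}f(x_*)=0$. Condition 2 then forces $F'\subset\bar F$.

Put $z_j=x_j'-x_j\in T_F$, and let $P$ be the orthogonal projection on $T_{F'}$. Taylor's formula gives
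$$0=s_j\varepsilon_j(x_j)+s_j\nabla_F\varepsilon_j(x_j)\cdot z_j+\tfrac12z_j^THz_j+o(|z_j|^2),\tag{12}$$
$$0=s_jP\nabla_F\varepsilon_j(x_j)+PHz_j+o(|z_j|).\tag{13}$$

If $F'=F$, then (13) gives $|z_j|=O(|s_j||\nabla_F\varepsilon_j(x_j)|)$. Equation (12) becomes $s_j\varepsilon_j(x_j)(1+o(1))=0$. So $s_j=0$ and $z_j=0$, a contradiction.

If $F'\ne F$, then $|z_j|\ge\operatorname{dist}(x_j,\partial F)$. Hence $\varepsilon_j(x_j)=o(|z_j|^2)$ and $\nabla_F\varepsilon_j(x_j)=o(|z_j|)$. A limit point $z$ of $z_j/|z_j|$ therefore satisfies $z^THz=0$ and $PHz=0$. So $H$ is degenerate on $T_{F'}+\mathbb Rz$. This space is either $T_{F'}$ or $T_{F'}+\mathbb Ru_{F'}$, which contradicts condition 3.

*Change of type.* The hypotheses also hold for $\varepsilon_j^a=(1-a)\varepsilon_j+a\varepsilon_j(x_j)$, uniformly in $a\in[0,1]$. So for large $j$, the function $g_j+s\varepsilon_j^a$ has no singular point when $0<|s|\le1$. By (F1), the sets $A_j$ and $B_j$ have the types of $\Gamma(g_j+b)$ and $\Gamma(g_j-b)$, in some order, for all small $b>0$. These types differ by (F2).

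*Distance functions.* Let $S$ be the closure of $\{f>t\}$. Every nonsingular point of $\{f=t\}$ belongs to $S$, so $\Gamma(f)=S\cup\{x_*\}$. Every Hausdorff limit point of $(A_j)$ or $(B_j)$ lies between $S$ and $\Gamma(f)$. If $x_*\in S$, then $\delta(A_j,B_j)\to0$ and $\ell(f)=0$.

Otherwise, let $K$ be the intersection of $D$ with a small closed cube centred at $x_*$, so that $f<t$ on $K\setminus\{x_*\}$. A limit point is $\Gamma(f)$ or $S$ according to whether the sets meet $K$ or not. Put $M_j(s)=\max_K(g_j+s\varepsilon_j)$, so that $M_j(0)\ge t$. For large $j$, each maximizer is a local maximizer in $D$. By uniqueness of the transition, $M_j(s)=t$ is possible only when $s=0$ and $x_j$ is the maximizer.

Without a peak, $x_j$ is not a local maximizer of $g_j$. Then $M_j>t$ on $[-1,1]$, and both sets converge to $\Gamma(f)$.

With a peak, take $K$ small enough that, for large $j$, the function $g_j$ decreases in the inward directions on $K$ and is strictly concave on $K\cap\bar F$. Then $x_j$ is its unique maximizer on $K$, so $M_j(0)=t$ and $M_j'(0)=\varepsilon_j(x_j)\ne0$. Thus $M_j-t$ changes sign at $0$ and nowhere else. Exactly one of $A_j,B_j$ meets $K$, and $\delta^2(A_j,B_j)\to\delta^2(\Gamma(f),S)$. ∎

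### A.4 Paths with a transition

Consider the three functionals
$$G_1=\frac{\mathbf 1_{\Gamma_0\not\cong\Gamma_1}}N,\qquad G_2=\frac{\delta^2(\Gamma_0,\Gamma_1)}N,\qquad G_3=G_2\mathbf 1_{\Gamma_0\cong\Gamma_1}.$$
We set them to zero if $N\in\{0,\infty\}$ or if $Y_0$ or $Y_1$ has a singular point. We claim that, uniformly over good points and $\tau\in(0,1)$,
$$W_{G_1}-w\to0,\qquad W_{G_2}-v\to0,\qquad W_{G_3}\to0.\tag{14}$$

It suffices to take an arbitrary good pair $(x_j,\tau_j)$ for the $j$th design and to argue along subsequences. We may therefore assume the setting of Section A.3, with $x_*\notin X_n$. Use (6) to realize $(Y_{\tau_j},\varepsilon)$ under $\mathbb P^1$ as a pair $(g_j,\varepsilon_j)$. In the same way, realize $Z$ given $(Z(x_*),\nabla_FZ(x_*))=(t,0)$ as a field $f$.

This field is almost surely generic. Condition 1 follows from (H) and the first part of (F3), applied on each face with $X_n\cup\{x_*\}$ removed. Conditions 2 and 3 hold because $H$ and the inward derivatives have a joint density, and the subspaces involved are deterministic.

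The conditioning vectors converge in $L^2$, so $g_j\to f$ and $\varepsilon_j\to0$ in $L^2(\mathbb P;C^2(D))$. Let $\xi_j=\varepsilon(x_j)/\sigma(x_j)$. By (5), the correction that (6) makes to $\xi_j$ tends to zero. Again by (5), the field $Z-\xi_j\operatorname{Cov}(\xi_j,Z)$, which is independent of $\xi_j$, tends to $Z$. By (7) and goodness, $\mathbb E|\nabla_F\varepsilon_j(x_j)|^2\le C\beta\sigma(x_j)$. Consequently
$$\Big(g_j,\ \varepsilon_j,\ \frac{\varepsilon_j(x_j)}{\sigma(x_j)},\ \frac{|\nabla_F\varepsilon_j(x_j)|^2}{\sigma(x_j)}\Big)\longrightarrow(f,0,\xi_*,0)$$
in law, where $\xi_*$ is standard normal and independent of $f$. Likewise $a_{\tau_j}(x_j)/\sigma(x_j)\to\mathbb E|\xi_*|$. Both $q_{\tau_j}(x_j)$ and $q(x_j)$ tend to the same limit $q_*>0$.

By Skorokhod's representation we may assume almost sure convergence. Lemma 11 then applies, its last hypothesis being supplied by goodness. It gives $G_1\to1$, $G_2\to\ell(f)$ and $G_3\to0$. The bounds (7) give uniform integrability, and the factor $\mathbb E|\xi_*|$ cancels in (9) by independence. Hence
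$$W_{G_1}\to q_*\mathbb E|\det H|,\qquad W_{G_2}\to q_*\mathbb E[|\det H|\,\ell(f)],\qquad W_{G_3}\to0.\tag{15}$$

We now show that $w(x_j)$ and $v(x_j)$ have the first two of these limits. Let $f_j$ be the realization (6) of $Z$ conditioned to be singular at $x_j$. Then $f_j\to f$ almost surely and in every $L^p$, which settles $w$. For $v$, apply Lemma 11 to $f_j$, with $\tau_j=1/2$ and constant perturbations $b_j>0$. Choose $b_j\to0$ so fast that the hypotheses hold and
$$\big|\delta\big(\Gamma(f_j+b_j/2),\Gamma(f_j-b_j/2)\big)-\delta(\{f_j\ge t\},\{f_j>t\})\big|\le1/j.$$
This yields $\delta^2(\{f_j\ge t\},\{f_j>t\})\to\ell(f)$, and (14) follows.

The last argument applies to any sequence in $D\setminus U$. The first two limits in (15) are positive, since a peak has positive probability and makes $\ell(f)>0$. So $w$ and $v$ are bounded below off $U$. They are bounded above by Lemma 9.

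Split the integral in (9) into $U$, the good points and the remaining points. By (10), (14) and Lemmas 9 and 10,
$$\limsup\frac1{d_\lambda}\int\big(|W_{G_1}-w|+|W_{G_2}-v|+W_{G_3}\big)\,d\Pi\le C\sup_{U\setminus X_n}\exp(-c/r^4).$$
The right side tends to zero as $U$ shrinks to $X_n$. When $X_n=\emptyset$ we take $U=\emptyset$ and this term is absent.

By (10) and (F1), $\mathbb E[NG_1]=\mathbb P(\Gamma_0\not\cong\Gamma_1)$. This proves a). We have also shown that
$$\mathbb E[\delta^2;N\ge1]=d_{v\lambda}+o(d_\lambda),\qquad\mathbb E[\delta^2;N\ge1,\ \Gamma_0\cong\Gamma_1]=o(d_\lambda).\tag{16}$$

For Remark 1, replace the numerator of $G_1$ by the indicator that the Euler characteristics differ. By (F2) and the proof of Lemma 11, its limit is the indicator that the inward derivatives of $f$ are all negative. The rest is unchanged.

### A.5 Paths without a transition

Put $R(x)=\max_i\operatorname{dist}(x,\Gamma_i)$. On a face with $k\ge1$, put $\kappa_\tau(x)=\|Y_\tau\|/|\nabla_FY_\tau(x)|$.

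**Lemma 12.** *If $N=0$, then for $p\in\{1,2\}$,*
$$\int_D|\operatorname{dist}(y,\Gamma_0)-\operatorname{dist}(y,\Gamma_1)|^p\,dy\le C\sum_{F:\,k\ge1}\int_{F\cap(\Gamma_0\Delta\Gamma_1)}R(x)^{p-1}\big(1+\kappa_{\tau(x)}(x)\big)^{k-1}\lambda(dx).$$

*Proof.* The left side is the integral of $p(\max_i\operatorname{dist}(y,\Gamma_i)-h)^{p-1}$ over the pairs $(y,h)$ with $h$ strictly between the two distances.

For such a pair, the maximum of $Y_\tau$ on $\bar B(y,h)\cap D$ is below $t$ at one end of $[0,1]$ and at least $t$ at the other. So for some $\tau$ it equals $t$, and it is attained at a point $x$ of some face $F$. Then $x\in\Gamma_0\Delta\Gamma_1$ and $\tau=\tau(x)$. Since $N=0$, we have $\nabla_FY_\tau(x)\ne0$. Hence $k\ge1$ and $|x-y|=h$, and therefore $\max_i\operatorname{dist}(y,\Gamma_i)-h\le R(x)$.

Let $\mathbf n(x)$ be the unit vector along $(\nabla_FY_{\tau})(x)$ at $\tau=\tau(x)$. By Lagrange's condition,
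$$(y,h)=\Psi(x,s,z):=\big(x-s\,\mathbf n(x)+z,\ \sqrt{s^2+|z|^2}\big)$$
for some $s\in[0,\sqrt d]$ and some $z\in T_F^\perp$ with $|z|\le\sqrt d$.

The function $\tau=(t-Y_0)/\varepsilon$ is $C^2$ near $x$, and $\nabla_F\tau$ is parallel to $\mathbf n$. So $\Psi$ is locally Lipschitz, and the restriction of $D\mathbf n$ to $T_F\cap\mathbf n^\perp$ has norm at most $\kappa_{\tau(x)}(x)$. The range of $D\mathbf n$ lies in that same subspace. The absolute Jacobian of $\Psi$ is therefore
$$\frac sh\,|\det(I-sD\mathbf n)|\le\big(1+\sqrt d\,\kappa_{\tau(x)}(x)\big)^{k-1}.$$
The area formula completes the proof. ∎

Under $\mathbb P^0$ the variable $\varepsilon(x)$ is Gaussian. Together with Lemma 9(ii) and Hölder's inequality, this gives
$$(\mathbb E^0|\varepsilon(x)|^p)^{1/p}\le C_pa_\tau(x)\quad(p<\infty),\qquad\mathbb E^0\kappa_\tau(x)^s\le C_s\quad(0\le s<k).\tag{17}$$
By Lemma 12, (8) and (17), $\mathbb E[\delta_1;N=0]\le Cd_\lambda$. With (10), this proves the first bound in c).

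For b), by (16) it remains to prove $\mathbb E[\delta^2;N=0]=o(d_\lambda)$. Since $R\le\sqrt d$, the same three ingredients and Hölder's inequality reduce this to the following claim: $R(x)\mathbf 1_{N=0}\to0$ in $\mathbb P^0$-probability, uniformly in $(x,\tau)$.

Put $\alpha=\eta^{1/4}$ and recall that $\beta=\eta^{1/2}$. By Lemma 9, outside an event of $\mathbb P^0$-probability $O(\alpha)$ we have
$$r\|Y_\tau\|\le\frac\alpha{d\beta},\qquad r\|\varepsilon\|\le\frac{\alpha\beta}2,\qquad r|\nabla Y_\tau(x)|\ge\alpha,$$
and also $r|\partial_iY_\tau(x)|\ge\alpha$ for every $i$ if $r\ge r_0$.

Move each coordinate of $x$ by $\beta$ in the direction of the sign of $\partial_iY_\tau(x)$, stopping at the boundary of $[0,1]$. The resulting point $z$ satisfies
$$Y_\tau(z)\ge t+\sum_i|\partial_iY_\tau(x)|\,|z_i-x_i|-\tfrac12\|Y_\tau\|\,|z-x|^2.$$
If $z$ is not a vertex, some coordinate has moved by the full $\beta$, and all have if $r<r_0$. Then $Y_\tau(z)\ge t+\alpha\beta/(2r)\ge t+\|\varepsilon\|$, so $z\in\Gamma_0\cap\Gamma_1$. If $z$ is a vertex, then $r\ge r_0$ and the display gives $Y_\tau(z)\ge t$. In that case $N=0$ again forces $z\in\Gamma_0\cap\Gamma_1$. Either way $R(x)\le\beta\sqrt d$. This proves the claim, and hence b).

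### A.6 Contour length

Let $d\ge2$, and let $\phi$ be a smooth probability density supported near $t$. By the coarea formula,
$$L_\phi(f):=\int_D\phi(f)|\nabla f|=\int\phi(u)\,\mathcal H^{d-1}(\{f=u\})\,du.$$
With $g=(|\nabla Y_\tau|^2+b^2)^{1/2}$ and $b>0$, we have
$$\partial_\tau(\phi(Y_\tau)g)=\nabla(\phi(Y_\tau)\varepsilon)\cdot\frac{\nabla Y_\tau}g+\phi'(Y_\tau)\,\varepsilon\,\frac{b^2}g,\qquad\Big|\operatorname{div}\frac{\nabla Y_\tau}g\Big|\le C\kappa_\tau.$$
Integrate by parts and let $b\to0$:
$$|L_\phi(Y_1)-L_\phi(Y_0)|\le\int_0^1\Big(C\int_D\phi(Y_\tau)|\varepsilon|\kappa_\tau+\int_{\partial D}\phi(Y_\tau)|\varepsilon|\Big)d\tau.$$
Take expectations and use (17) at each level $u$ in the support of $\phi$. The result is at most $C\int\phi(u)d_\lambda^{(u)}du$, where $d_\lambda^{(u)}$ is the distance in measure at level $u$.

By dominated convergence, $d_\lambda^{(u)}$ is continuous at $u=t$. Almost surely $Y_0$ and $Y_1$ have no singular points, so their level set volumes are continuous at $t$ as well. Let $\phi$ concentrate at $t$ and apply Fatou's lemma. This completes the proof of Proposition 3. ∎

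## Appendix B: Proofs of Propositions 5 and 7

Here $Y_0=\widetilde Z$, so $\sigma^2=\operatorname{Var}e$, and $\operatorname{Var}Z$ is bounded below. For every design,
$$c\sigma\le\rho\le C\sigma.\tag{18}$$
Indeed, if $\sigma(x)^2\le\frac12\operatorname{Var}Z(x)$, the density of $\widetilde Z(x)$ is bounded above, and bounded below on bounded intervals. The identity in (4) then gives (18). Otherwise $\sigma(x)\asymp1$, and $\rho(x)\asymp1$ by the inequality in (4).

### B.1 Proof of Proposition 5

By (F1) it suffices to show that a transition occurs in a face $F$ with probability at most
$$C\Big(\int_F\sigma\,d\lambda\Big)^{\theta_k},\qquad\theta_k=k+1-2k/\nu\in[\theta,1].$$
For a vertex this follows from (18). Otherwise identify $\bar F$ with $[0,1]^k$ and take all gradients along $F$. We may assume that $\int_F\sigma<1$.

Fix an integer $l\ge1$. Subdivide $\bar F$ dyadically, stopping at a cube $Q$ of side $h_Q$ as soon as $\int_Q\sigma\ge h_Q^{k+\nu}$ or $h_Q=2^{-l}$. The parent of a stopped cube was not stopped, so the resulting partition satisfies
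$$\int_Q\sigma\le(2h_Q)^{k+\nu},\qquad\sum_Qh_Q^{k+\nu}\le\int_F\sigma+2^{-l\nu}.\tag{19}$$

For a cube $Q$ with centre $x_Q$ and side $h$, define on $[-\frac12,\frac12]^k$
$$\widehat Z(u)=\frac{Z(x_Q+hu)-Z(x_Q)-h\nabla Z(x_Q)\cdot u}{h^\nu},\qquad\widehat e(u)=\frac{e(x_Q+hu)}{h^\nu}.$$
The increments of both gradients have $L^2$ norm at most $C|u-u'|^{\nu-1}$. For $e$, this is because taking residuals is an orthogonal projection. By Dudley's bound, the oscillations of both gradients have bounded expectation. Moreover
$$\|\widehat e\|_{C^1}\le C\Big(\operatorname{osc}\nabla\widehat e+\int|\widehat e|\Big),$$
and $\mathbb E\int|\widehat e|\le C$ by (19). So $K=\|\widehat Z\|_{C^1}+\|\widehat e\|_{C^1}$ has bounded expectation. As a norm of a Gaussian element, it has bounded moments of all orders.

A transition in $Q$ forces
$$|Z(x_Q)-t|\le CKh^\nu,\qquad|\nabla Z(x_Q)|\le CKh^{\nu-1}.\tag{20}$$
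Let $J_Q=(Z(x_Q)-t,\nabla Z(x_Q))$. Regression on $J_Q$ gives $K\le K'+C|J_Q|$, where $K'$ is independent of $J_Q$ and has bounded moments. If $h$ is below a fixed constant, (20) implies $C|J_Q|\le K/2$, and hence $K\le2K'$. Since $J_Q$ has a bounded density, (20) has probability at most
$$Ch^{\nu+k(\nu-1)}=Ch^{k+\nu\theta_k}.$$
For larger $h$ this bound is trivial.

Finally, $\sum_Qh_Q^k=1$, so Jensen's inequality and (19) give
$$\sum_Qh_Q^{k+\nu\theta_k}\le\Big(\int_F\sigma+2^{-l\nu}\Big)^{\theta_k}.$$
Let $l\to\infty$. ∎

### B.2 Proof of Proposition 7

*Upper bounds.* The Matérn kernel is positive and smooth off the diagonal, and almost surely $\widetilde Z\ne t$ on $E_m$. By the parametric transversality theorem, $\widetilde Z$ almost surely has no singular point. So the type of $\widetilde\Gamma$ is a rule. On a regular grid of mesh $h$, the kriging standard deviation satisfies $\sup_D\sigma\le Ch^\nu$ [15]. The upper bounds now follow from (18), (3) and Proposition 5.

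*Hidden bumps.* Fix a design and put $h=1/\lceil(2m)^{1/d}\rceil$. At least half of the $h^{-d}$ open grid cubes of side $h$ contain no design point. Call these cubes *empty*.

Choose smooth functions $0\le\psi_1,\psi_2\le1$ as follows. The first is supported in $B(0,\frac12)$ and equals one on $B(0,\frac14)$. The second is supported in $B(0,\frac18)$ and satisfies $\psi_2(0)=1$. For each empty cube put $\psi_{Q,i}(x)=h^\nu\psi_i((x-x_Q)/h)$.

The reproducing kernel Hilbert space of the Matérn kernel on $\mathbb R^d$ is $H^{\nu+d/2}$, with an equivalent norm. Since the cubes are disjoint, for integers $l\ge0$,
$$\Big\|\sum a_{Q,i}\psi_{Q,i}\Big\|_{H^l}^2\le C_l\,h^{2\nu+d-2l}\sum a_{Q,i}^2.$$
By interpolation, the squared $H^{\nu+d/2}$ norm is at most $C\sum a_{Q,i}^2$. Therefore the kernel remains positive semidefinite after subtracting $c_0^2\sum\psi_{Q,i}\otimes\psi_{Q,i}$, for a small constant $c_0>0$. We may thus write
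$$Z=Z'+c_0\sum\zeta_{Q,i}\psi_{Q,i},\tag{21}$$
with independent standard normal coefficients that are independent of $Z'$. Note that $Z(E_m)=Z'(E_m)$.

It follows that $\sigma\ge c_0\psi_{Q,1}$. By (18), every design satisfies $d_\lambda\ge cm^{-\nu/d}$.

*The case $\nu>2$.* Add to the design a regular grid of about $m$ points. This cannot increase the error of the best rule, and it makes the sequence consistent. Corollary 4 and $w\ge c$ give $R_m\ge cm^{-\nu/d}$.

*The case $1<\nu<2$.* Call an empty cube *flat* if $\sup_Q|Z'-t|\le K_0h^\nu$, for a constant $K_0$ chosen below. We first show that any integer-valued guess of the number of components, based on $Z(E_m)$, is wrong with probability at least $c\,\mathbb P(\text{some cube is flat})$.

Condition on $Z'$, select the first flat cube $Q$, and condition on the coefficients of all other cubes. The guess is now fixed. With a fixed positive probability, $c_0\zeta_{Q,1}\in[-K_0-2,-K_0-1]$. Condition on such a value, and consider two events.

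- If $\zeta_{Q,2}\le0$, then $\Gamma$ equals a fixed set $\Gamma_\circ$ that is disjoint from $B(x_Q,h/4)$.
- If $c_0\zeta_{Q,2}>2K_0+2$, then $\Gamma$ is the union of $\Gamma_\circ$ and a nonempty compact subset of $B(x_Q,h/8)$.

Both events have probability at least $c$. If the guess differs from the number of components of $\Gamma_\circ$, it is wrong on the first. Otherwise it is wrong on the second.

It remains to bound from below the probability that some cube is flat. Put $\gamma=\nu+d(\nu-1)$ and
$$A_Q=\{|Z(x_Q)-t|\le h^\nu,\ |\nabla Z(x_Q)|\le h^{\nu-1}\},$$
so that $\mathbb P(A_Q)\asymp h^\gamma$. On $A_Q$, with $\widehat Z$ as in Section B.1,
$$h^{-\nu}\sup_Q|Z'-t|\le1+\sqrt d+\|\widehat Z\|_\infty+c_0|\zeta_{Q,1}|+c_0|\zeta_{Q,2}|.$$
By regression on $J_Q$, the right side has bounded conditional expectation given $A_Q$. For a large constant $K_0$, we therefore have $\mathbb P(A_Q,\ Q\text{ flat})\ge\frac12\mathbb P(A_Q)$.

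Now let $Q\ne Q'$ have centres at distance $r$. For a unit vector $(a_0,a)\in\mathbb R^{1+d}$, consider
$$\varphi(y)=r^\nu(a_0+a\cdot u)\psi_1(u),\qquad u=(y-x_{Q'})/r.$$
This function has $H^{\nu+d/2}$ norm at most $C$ and vanishes near $x_Q$. It satisfies $a_0r^{-\nu}\varphi(x_{Q'})+r^{1-\nu}a\cdot\nabla\varphi(x_{Q'})=1$. By the Cauchy–Schwarz inequality in the reproducing kernel Hilbert space,
$$\operatorname{Var}\big(a_0r^{-\nu}Z(x_{Q'})+r^{1-\nu}a\cdot\nabla Z(x_{Q'})\ \big|\ J_Q\big)\ge c.$$
So the conditional density of $J_{Q'}$ given $J_Q$ is at most $Cr^{-\gamma}$, and
$$\mathbb P(A_Q\cap A_{Q'})\le Ch^\gamma(h/r)^\gamma.$$

Let $M$ count the flat cubes for which $A_Q$ occurs. Then $\mathbb EM\ge ch^{\gamma-d}$ and $\mathbb EM^2\le Ch^{\gamma-d}\sum_{l=1}^{1/h}l^{d-1-\gamma}$. Hence
$$\mathbb P(M>0)\ge\frac{(\mathbb EM)^2}{\mathbb EM^2}\ge\frac{c\,h^{\gamma-d}}{\sum_{l=1}^{1/h}l^{d-1-\gamma}}.$$
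The right side is of order $h^{\gamma-d}$, $1/\log(1/h)$ or $1$, according to whether $\gamma-d=(d+1)\nu-2d$ is positive, zero or negative. Since $h\asymp m^{-1/d}$, these are the stated bounds. ∎
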